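\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The Number of Curvatures Needed to Decide Stability]
{A Lower Bound on the Number of Curvatures\\ Needed to Decide Stability of a Linear\\ Time-Invariant System from One Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many curvatures of one trajectory, known exactly as functions of time, are needed to decide the asymptotic stability of a system $\dot r(t)=Ar(t)$ in $\R^n$ with $A$ invertible. Initial values are required to have non-zero coordinates in a real Jordan basis, and repeated eigenvalues are allowed. We prove that (i) if $n\geqslant 2m+3$, then an asymptotically stable diagonal system and an unstable system can have trajectories whose first $m$ curvatures are positive and identical, so at least the first $\lceil n/2\rceil-1$ curvatures are needed; (ii) the first $\lceil n/2\rceil$ curvatures distinguish a non-scalar symmetric system from every system with a different spectral abscissa, so for symmetric systems the bound is sharp to within one; (iii) for every non-scalar $A$ and almost every initial value, the first two curvatures suffice, and the first curvature alone has this property exactly when $n\leqslant3$.
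\end{abstract}

\maketitle

\section{Introduction}

A linear time-invariant system $\dot r(t)=Ar(t)$ is asymptotically stable exactly when the spectral abscissa $\alpha(A)$, the largest real part of an eigenvalue of $A$, is negative. The classical tests for this start from the matrix. If the matrix is unknown, one has to start from an observed trajectory. Identification of $A$ from one fully observed trajectory is studied in \cite{Qiu}.

Wang, Sun, Song, Cao and Zhang \cite{W1} proposed to observe only the curvature and torsion of the trajectory, as functions of time. They proved that in $\R^3$ the system is stable if the curvature does not tend to zero, and asymptotically stable if the torsion does not tend to zero. Their criteria come in two forms. One uses a set of initial values of positive measure \cite[Theorem 1.2]{W1}. The other uses a single initial value whose coordinates in a real Jordan basis are all non-zero \cite[Corollary 5.3]{W1}; we call such an initial value, and its trajectory, \emph{admissible}. In $\R^n$, the first curvature was treated in \cite{W2}. The second curvature, and all curvatures when $A$ is similar to a real diagonal matrix, were treated in \cite{W3}.

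These results are sufficient conditions, and they use only the limits of the curvatures. One may hope to obtain a necessary and sufficient condition by using the whole curvature functions. The fundamental theorem of curves does not settle this, since it also requires the speed, which is not observed. We know of no earlier lower bound on the number of curvatures that such a condition must use.

Our aim is to give such a bound. Throughout, $r(t)$ and $\tilde r(t)$ are trajectories of $\dot r=Ar$ and $\dot{\tilde r}=B\tilde r$, with Frenet curvatures $\kappa_k(t)$ and $\tilde\kappa_k(t)$. We say that they \emph{share the first $m$ curvatures} if $\kappa_k(t)=\tilde\kappa_k(t)$ for $1\leqslant k\leqslant m$ and all $t\in\R$. By analyticity, equality on an interval is enough. We prove the following three theorems.

\begin{thm}\label{thm lower}
Let $m\geqslant1$ and $n\geqslant 2m+3$. There exist invertible $n\times n$ real matrices $A$ and $B$, and admissible trajectories $r(t)$ and $\tilde r(t)$, such that\\
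$(1)$ $A$ is diagonal with $m+1$ distinct eigenvalues, and $\dot r=Ar$ is asymptotically stable;\\
$(2)$ $B$ is diagonalizable with $2m+3$ distinct real eigenvalues, and $\dot{\tilde r}=B\tilde r$ is unstable;\\
$(3)$ for $1\leqslant k\leqslant m$ and all $t\in\R$,
\begin{align}\label{common}
\kappa_k(t)=\tilde\kappa_k(t)=\frac{2\sqrt{k(m+1-k)}\;\e^{(m+1/2)t}}{(2\cosh 2t)^{(m+2)/2}}.
\end{align}
\end{thm}

Thus a rule that decides stability in $\R^n$ from the first $m$ curvatures of an arbitrary admissible trajectory must have $m\geqslant\lceil n/2\rceil-1$, whatever use it makes of these functions. The next theorem shows that no example with $A$ symmetric can raise this bound by more than one. Scalar matrices are excluded because their trajectories are straight.

\begin{thm}\label{thm sym}
Let $n\leqslant 2m+1$, and let $A$ and $B$ be invertible $n\times n$ real matrices. Suppose that $A$ is symmetric and non-scalar, and has at most $2m$ distinct eigenvalues (which is automatic if $n\leqslant 2m$). If two admissible trajectories $r(t)$ and $\tilde r(t)$ share the first $m$ curvatures, then $\alpha(A)=\alpha(B)$.
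\end{thm}

If a null set of initial values may be discarded, the answer is quite different, and we determine it exactly in every dimension.

\begin{thm}\label{thm ae}
Let $A$ be an invertible non-scalar $n\times n$ real matrix. There is a null set $N\subseteq\R^n$ such that, for every $r(0)\notin N$ and every admissible trajectory $\tilde r(t)$ of an invertible real matrix $B$ of any size,\\
$(1)$ if $r(t)$ and $\tilde r(t)$ share the first two curvatures, then $\alpha(A)=\alpha(B)$;\\
$(2)$ if they share the first curvature, and $A$ and $B$ have size at most $3$, then $\alpha(A)=\alpha(B)$.\\
In the other direction,\\
$(3)$ for every $n\geqslant4$ there are invertible non-scalar $n\times n$ real matrices with $\alpha(A)<0<\alpha(B)$, such that every admissible trajectory of $A$ shares the first curvature with some admissible trajectory of $B$.
\end{thm}

So the two forms of hypothesis in \cite{W1}, which give the same limit criteria, separate once a complete criterion is sought. Almost every trajectory needs only curvature and torsion, while an arbitrary admissible trajectory may need about $n/2$ curvatures.

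Section 2 collects the notation and the known facts that we use. Section 3 compares the speeds of two trajectories that share curvatures. Sections 4, 5 and 6 prove Theorems \ref{thm lower}, \ref{thm sym} and \ref{thm ae}; Section 4 does not depend on Section 3. Section 7 contains examples, and Section 8 states what remains open.

\section{Preliminaries}

We write $\langle x,y\rangle=x^\T y$, without conjugation even when $x,y\in\C^n$, and $\|x\|$ for the Euclidean norm of a real vector. The order of a meromorphic function $f$ at the point under discussion is $\ord f$. Coefficient matrices are real and invertible, and initial values are non-zero.

\begin{defn}
Let $v(t)=\dot r(t)$, and let $L$ be the span of $v(0),Av(0),A^2v(0),\dots$. We call $p=\dim L$ the \emph{rank} of the trajectory, and denote by $\mu_1\geqslant\cdots\geqslant\mu_p$ the real parts of the eigenvalues of $A|_L$. Put $D_0=1$ and
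\begin{align*}
D_k(t)=\det\big(\langle v^{(i)}(t),v^{(j)}(t)\rangle\big)_{0\leqslant i,j<k}\qquad(t\in\C).
\end{align*}
\end{defn}

For each $t\in\C$, the vectors $v(t),\dots,v^{(p-1)}(t)$ form a basis of $L_\C=L\otimes\C$. The functions $D_1,\dots,D_p$ are entire of exponential type and positive on $\R$. The function $D_p(t)=D_p(0)\e^{2t\operatorname{tr}(A|_L)}$ has no zeros.

\begin{rem}\label{rem adm}
An admissible initial value has a non-zero component in every real generalized eigenspace, and these components lie in $L$. Hence $\mu_1=\alpha(A)$ for an admissible trajectory. Conversely, if $A$ is diagonalizable over $\C$ and all these components are non-zero, then a real Jordan basis can be chosen in which no coordinate vanishes.
\end{rem}

\begin{prop}[\cite{Gluck,Gutkin}]
Let a curve have velocity $v$, where $v,\dots,v^{(p-1)}$ are linearly independent for real $t$. Let $E_1,\dots,E_p$ be their Gram--Schmidt orthonormalization, and put $h_k=\|v\|\kappa_k$ and $h_0=0$. Then for $1\leqslant k<p$,
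\begin{align}\label{frenet}
\dot E_k=-h_{k-1}E_{k-1}+h_kE_{k+1},\qquad h_k^2=D_1\kappa_k^2=\frac{D_{k-1}D_{k+1}}{D_k^2}.
\end{align}
\end{prop}

For a trajectory of rank $p$ we have $\kappa_k>0$ for $k<p$, and we set $\kappa_k\equiv0$ for $k\geqslant p$. In $\R^3$, $\kappa_2$ is the absolute value of the torsion. Formula \eqref{frenet} extends $h_k^2$ to a meromorphic function on $\C$.

The Desnanot--Jacobi identity, applied to the last two rows and columns of $D_{k+1}$, gives $D_{k-1}D_{k+1}=D_kD_k^*-\frac14\dot D_k^2$, where $D_k^*$ is the Gram determinant of $v,\dots,v^{(k-2)},v^{(k)}$. In particular,
\begin{align}\label{jacobi}
D_{k-1}D_{k+1}=-\tfrac14\dot D_k^2\qquad\text{at every zero of }D_k.
\end{align}

\begin{prop}[{\cite[Chapter I]{Levin}}]\label{entire}
$(1)$ If a quotient of two entire functions of exponential type is entire, then it is of exponential type.\\
$(2)$ An entire function of exponential type without zeros has the form $C\e^{at}$.\\
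$(3)$ If $f\not\equiv0$ is entire of exponential type, then
\begin{align*}
\Theta(f):=\limsup_{t\to+\infty}\frac{\log|f(t)|}{t}+\limsup_{t\to+\infty}\frac{\log|f(-t)|}{t}\geqslant0.
\end{align*}
\end{prop}

The next lemma is a continuous-time form of the growth estimates behind the QR algorithm (cf.\ \cite{Parlett}). For diagonal matrices, see \cite[Section 3]{W3}.

\begin{lem}\label{growth}
For $1\leqslant k\leqslant p$ there is a constant $C>0$ such that
\begin{align*}
C^{-1}\leqslant D_k(t)\,\e^{-2(\mu_1+\cdots+\mu_k)t}\leqslant C(1+|t|)^C\qquad(t\geqslant0).
\end{align*}
The same bounds hold for $t\leqslant0$, with $\mu_{p-k+1}+\cdots+\mu_p$ in place of $\mu_1+\cdots+\mu_k$.
\end{lem}

\begin{proof}
The function $D_k$ is the squared norm of $v\wedge\cdots\wedge v^{(k-1)}$. This $k$-vector solves a linear system on $\Lambda^kL$ whose eigenvalues are sums of $k$ of the $p$ eigenvalues of $A|_L$. This gives the upper bounds.

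Choose any $k$ of these eigenvalues, say $\lambda_1,\dots,\lambda_k$, and put $\chi(z)=\prod(z-\lambda_i)$. Since $v(0)$ is cyclic in $L$, the images of $v(0),\dots,A^{k-1}v(0)$ form a basis of $L_\C/\chi(A)L_\C\cong\C[z]/(\chi)$. The image of our $k$-vector in the top exterior power of this quotient is therefore $\e^{(\lambda_1+\cdots+\lambda_k)t}$ times a fixed non-zero element. This gives the lower bounds.
\end{proof}

\section{Relationship Between Two Trajectories That Share Curvatures}\label{sec relation}

Suppose that $r(t)$ and $\tilde r(t)$ have ranks $p,q\geqslant2$ and share the first $m$ curvatures. A tilde marks the quantities that belong to $\tilde r(t)$. Put
\begin{align*}
R=\tilde D_1/D_1,\qquad c=\tilde\mu_1-\mu_1,\qquad d=\tilde\mu_q-\mu_p.
\end{align*}
On $\R$, the meromorphic function $R$ is the squared ratio of the speeds. For admissible trajectories, $c=\alpha(B)-\alpha(A)$.

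Counting the non-zero functions among $\kappa_1,\dots,\kappa_m$ gives
\begin{align}\label{ell}
\ell:=\min\{p,m+1\}=\min\{q,m+1\}.
\end{align}
We have $\tilde h_k^2=Rh_k^2$ for $k<\ell$. By \eqref{frenet} and induction (cf.\ \cite[Corollary 4]{Gutkin}),
\begin{align}\label{ratio}
\tilde D_k=R^{k(k+1)/2}D_k\qquad(0\leqslant k\leqslant\ell).
\end{align}
Comparing growth rates by Lemma \ref{growth}, we obtain
\begin{align}\label{shift}
\tilde\mu_k=\mu_k+kc,\qquad\tilde\mu_{q+1-k}=\mu_{p+1-k}+kd\qquad(1\leqslant k\leqslant\ell).
\end{align}

\begin{lem}\label{count}
$(1)$ If $p=q\leqslant2m$, then $c=0$. In particular, $c=0$ if $\min\{p,q\}\leqslant m$.\\
$(2)$ If $p,q\leqslant2m+1$ and $c=d\neq0$, then $p=q=2m+1$.
\end{lem}

\begin{proof}
(1) For $k=\ell-1$ and $k=\ell$, both $k$ and $p+1-k$ lie in $[1,\ell]$. So \eqref{shift} gives $kc=(p+1-k)d$ for these two values. Subtracting gives $d=-c$, and then $(p+1)c=0$. If $\min\{p,q\}\leqslant m$, then $p=q$ by \eqref{ell}.

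(2) By (1) we have $\ell=m+1$. Exchanging the trajectories if necessary, assume $c=d>0$. Since both sequences are non-increasing, \eqref{shift} gives $\mu_j>\mu_{j+1}$ and $\tilde\mu_{q-j}>\tilde\mu_{q+1-j}$ for $1\leqslant j\leqslant m$.

Let $1\leqslant k\leqslant m+1$. If $k\neq p+1-k$, the smaller of these two indices is at most $m$. Hence $\mu_k-\mu_{p+1-k}$ has the sign of $p+1-2k$. Likewise, $\tilde\mu_k-\tilde\mu_{q+1-k}$ has the sign of $q+1-2k$. The two differences are equal by \eqref{shift}. Counting the $k$ for which they are positive, and those for which they are non-negative, gives $\lfloor p/2\rfloor=\lfloor q/2\rfloor$ and $\lceil p/2\rceil=\lceil q/2\rceil$. Thus $p=q$, and (1) forces $p=2m+1$.
\end{proof}

To compare trajectories of different ranks we use complex values of $t$. Assume now that $p,q\geqslant m+1$. Put $\tilde\sigma=\tilde D_1^{1/2}$. Let $\Omega$ be the $(m+1)\times(m+1)$ matrix with $\Omega_{k+1,k}=-\Omega_{k,k+1}=\tilde h_k$ and all other entries zero. With $e_1=(1,0,\dots,0)^\T$ and $\partial=\mathrm d/\mathrm dt$, we have
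\begin{align}\label{F}
F_j:=\langle\tilde v,\tilde v^{(j)}\rangle=\tilde\sigma\,e_1^\T(\partial+\Omega)^j(\tilde\sigma e_1)\qquad(0\leqslant j\leqslant2m+1).
\end{align}
Indeed, with the full $q\times q$ Frenet matrix this is differentiation in the Frenet frame. The matrix may be truncated because a walk with steps $\pm1$ from the index $1$ to the index $m+2$ and back has at least $2m+2$ steps.

The function $F_j$ is entire, and \eqref{F} persists when the square roots $\tilde\sigma$ and $\tilde h_k$ are continued analytically. This restricts the zeros of $R$ as follows.

\begin{thm}\label{zeros}
Let $p,q\geqslant m+1$. Suppose that $R$ vanishes at $t_0\in\C$, and that $\ord h_k^2\geqslant-2$ at $t_0$ for $1\leqslant k\leqslant m$. Put
\begin{align*}
\delta_k=\ord\tilde D_k-\ord\tilde D_{k-1}+2(k-1)\qquad(1\leqslant k\leqslant m+1).
\end{align*}
Then every odd $\delta_k$ is at least $2m+1$, and $q\geqslant2m+2$.
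\end{thm}

Appendix \ref{app} contains the proof.

\section{Stable and Unstable Systems with the Same Curvatures}\label{sec lower}

We first find two curves in $\R^{m+1}$ that have the same curvatures and different speeds. Only the first is a trajectory of a linear system. We then turn the second into a trajectory in $\R^{2m+3}$ without changing its first $m$ curvatures.

\subsection{Two Curves in $\R^{m+1}$}

Consider the Veronese map
\begin{align*}
V(x_1,x_2)=\Big(\tbinom mj^{1/2}x_1^{m-j}x_2^j\Big)_{j=0}^m,\qquad\langle V(x),V(y)\rangle=\langle x,y\rangle^m.
\end{align*}
It produces curves with constant curvature ratios, a class studied in \cite{Monterde}.

\begin{lem}\label{veronese}
Let $a(t)$ be a smooth plane curve with $\det(a,\dot a)>0$, and let $f(t)>0$ be smooth. A curve in $\R^{m+1}$ with velocity $fV(a)$ has curvatures
\begin{align*}
\kappa_k=\sqrt{k(m+1-k)}\,\frac{\det(a,\dot a)}{f\,\|a\|^{m+2}}\qquad(1\leqslant k\leqslant m).
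\end{align*}
\end{lem}

\begin{proof}
Let $\theta$ be the polar angle of $a$, so that $\dot\theta=\det(a,\dot a)/\|a\|^2$. The velocity is $\sigma\Gamma(\theta)$, where $\sigma=f\|a\|^m$ and $\Gamma(\theta)=V(\cos\theta,\sin\theta)$. Hence $D_k=\sigma^{2k}\dot\theta^{k(k-1)}G_k$, where $G_k$ is the Gram determinant of $\Gamma,\Gamma',\dots,\Gamma^{(k-1)}$.

Since $\langle\Gamma(\theta_1),\Gamma(\theta_2)\rangle=\cos^m(\theta_1-\theta_2)$, the number $G_k$ does not depend on $\theta$. The $j$th coordinate of $\Gamma$ is $\binom mj^{1/2}\theta^j+O(\theta^{j+1})$. So the derivatives at $0$ form a triangular matrix, and $G_k=\prod_{j<k}(j!)^2\binom mj$. Now \eqref{frenet} gives $h_k^2=k(m+1-k)\dot\theta^2$, and $\kappa_k=h_k/\sigma$.
\end{proof}

Take $a(t)=(\e^{-t},\e^t)$ and $b(t)=(\sqrt2,2\sinh t)$. Then
\begin{align*}
\|a\|^2=\|b\|^2=2\cosh2t,\qquad\det(a,\dot a)=2,\qquad\det(b,\dot b)=2\sqrt2\cosh t.
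\end{align*}
(The first equality comes from the classical device of conjugating a root of a polynomial, which preserves its modulus on $\R$. Here $|1+\mathrm ix^2|=|\sqrt2x+\mathrm i(x^2-1)|$ with $x=\e^t$.) Put $\beta=m+\frac12$ and
\begin{align*}
v(t)=\e^{-\beta t}\,V(a(t)),\qquad u(t)=\sqrt2\,\e^{-\beta t}\cosh t\;V(b(t)).
\end{align*}
By Lemma \ref{veronese}, curves with velocities $v$ and $u$ both have the curvatures \eqref{common}.

\subsection{Lifting to $\R^{2m+3}$}

For real $t,s$, write $X=\sinh t\sinh s$ and $Y=\cosh t\cosh s$. Then
\begin{align*}
\langle u(t),u(s)\rangle=\e^{-\beta(t+s)}\,2Y(2+4X)^m,\qquad1+X-Y=1-\cosh(t-s).
\end{align*}
We add a term that vanishes to order $2m+2$ on the diagonal $t=s$:
\begin{align}\label{kernel}
K_\varepsilon(t,s)=2Y(2+4X)^m+\varepsilon(1+X-Y)^{m+1}.
\end{align}
Let $\phi(t)$ be the column vector $(\e^{jt})_{|j|\leqslant m+1}\in\R^{2m+3}$.

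\begin{lem}\label{positive}
For all small $\varepsilon>0$, there is an invertible real matrix $M$ such that $K_\varepsilon(t,s)=\langle M\phi(t),M\phi(s)\rangle$.
\end{lem}

\begin{proof}
Let $W$ be the real span of the coordinates of $\phi$. It contains
\begin{align*}
W_0&=\operatorname{span}\{\sinh^it:0\leqslant i\leqslant m+1\},\\
W_1&=\operatorname{span}\{\cosh t\,\sinh^it:0\leqslant i\leqslant m\}.
\end{align*}
The substitution $t\mapsto\pi\mathrm i-t$ acts as $1$ on $W_0$ and as $-1$ on $W_1$. Comparing dimensions gives $W=W_0\oplus W_1$. It suffices to show that $K_\varepsilon$ has a positive definite coefficient matrix in the basis of $W$ just displayed.

Write $(1+X-Y)^{m+1}=H_0-H_1$, where $H_0$ and $H_1$ are the sums of the terms $\binom{m+1}{j}Y^j(1+X)^{m+1-j}$ over even and odd $j$, respectively. For $i+j\leqslant m+1$ we have $X^iY^j=g(t)g(s)$ with $g(t)=\sinh^it\cosh^jt$. Since $\cosh^2t=1+\sinh^2t$, the function $g$ lies in $W_0$ for even $j$ and in $W_1$ for odd $j$. Hence the coefficient matrix is block diagonal, and its blocks represent
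\begin{align*}
\varepsilon H_0\quad\text{on }W_0,\qquad2Y(2+4X)^m-\varepsilon H_1\quad\text{on }W_1.
\end{align*}
Every term of $H_0$ is positive semidefinite, and the term $(1+X)^{m+1}$ has a diagonal matrix with positive diagonal entries. So the first block is positive definite for every $\varepsilon>0$. The matrix of $2Y(2+4X)^m$ on $W_1$ is also diagonal with positive diagonal entries. So the second block is positive definite for small $\varepsilon$.
\end{proof}

\subsection{Results}

\begin{proof}[Proof of Theorem \ref{thm lower}]
Fix $\varepsilon$ and $M$ as in Lemma \ref{positive}, and put $\tilde v(t)=\e^{-\beta t}M\phi(t)$. Then $\dot v=A_0v$ and $\dot{\tilde v}=B_0\tilde v$, where
\begin{align*}
A_0=\diag(2j-m-\beta)_{0\leqslant j\leqslant m},\qquad B_0=M\diag(j-\beta)_{|j|\leqslant m+1}M^{-1}.
\end{align*}
All eigenvalues lie in $\frac12+\mathbb Z$, and $\alpha(A_0)=-\frac12$, $\alpha(B_0)=\frac12$. Thus $r=A_0^{-1}v$ and $\tilde r=B_0^{-1}\tilde v$ are trajectories with velocities $v$ and $\tilde v$. Each has a non-zero component in every eigenspace.

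By \eqref{kernel},
\begin{align*}
\langle\tilde v(t),\tilde v(s)\rangle-\langle u(t),u(s)\rangle=\varepsilon\,\e^{-\beta(t+s)}\big(1-\cosh(t-s)\big)^{m+1}.
\end{align*}
Apply $\partial_t^i\partial_s^j$ with $i,j\leqslant m$ and set $s=t$. The right side gives zero, so $\langle\tilde v^{(i)},\tilde v^{(j)}\rangle=\langle u^{(i)},u^{(j)}\rangle$. Hence $\tilde v$ and $u$ have the same Gram determinants $D_1,\dots,D_{m+1}$. By \eqref{frenet}, the first $m$ curvatures of $\tilde r$ are given by \eqref{common}.

Finally, let $A=A_0\oplus(-\frac12I_{n-m-1})$ and $B=B_0\oplus(-\frac12I_{n-2m-3})$, and extend both trajectories by zero coordinates. The curvatures do not change. Since $-\frac12$ is already an eigenvalue of $A_0$ and of $B_0$, no new eigenvalue appears. Both trajectories are therefore admissible by Remark \ref{rem adm}.
\end{proof}

\section{Symmetric Systems}

We prove Theorem \ref{thm sym} by showing that $R$ has neither zeros nor poles. The rank $p$ is the number of distinct eigenvalues of $A$, so $2\leqslant p\leqslant2m$. Also $q\leqslant2m+1$. By Lemma \ref{count}(1) we may assume $p,q\geqslant m+1$.

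Since $A$ is symmetric, $\langle v^{(i)},v^{(j)}\rangle=2^{-i-j}D_1^{(i+j)}$. Thus $T_k=2^{k(k-1)}D_k$ is the Hankel determinant $\det(D_1^{(i+j)})_{0\leqslant i,j<k}$. For such determinants the Desnanot--Jacobi identity reads $T_k\ddot T_k-\dot T_k^2=T_{k-1}T_{k+1}$, which is the equation of the Toda lattice (cf.\ \cite{Moser}). By \eqref{frenet},
\begin{align}\label{toda}
h_k^2=\tfrac14\,\partial^2\log D_k\qquad(1\leqslant k\leqslant m).
\end{align}

\subsection{Zeros of $R$}

By \eqref{toda}, $\ord h_k^2\geqslant-2$ at every point. If $R$ had a zero, Theorem \ref{zeros} would give $q\geqslant2m+2$. Hence $R$ has no zeros.

\subsection{Poles of $R$}

Suppose that $R=R_0s^{-\nu}(1+O(s))$, where $s=t-t_0$, $R_0\neq0$ and $\nu\geqslant1$. Put $n_k=\ord D_k$. Since $\tilde D_k$ is entire, \eqref{ratio} gives $n_k>0$ for $1\leqslant k\leqslant m$. By \eqref{toda},
\begin{align}\label{pole}
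\tilde h_k^2=-\tfrac14R_0\,n_k\,s^{-2-\nu}(1+O(s)).
\end{align}
Expand $F_{2m}$ by \eqref{F}. A factor $\partial$ lowers the order in $s$ by at most $1$, and a factor $\Omega$ lowers it by at most $1+\nu/2$. Every term that contains $\partial$ therefore has order greater than $n_1-\nu-m(2+\nu)$.

The remaining term is $\tilde D_1\,e_1^\T\Omega^{2m}e_1$. It equals $(-1)^m\tilde D_1$ times a non-empty sum of products of $m$ factors $\tilde h_k^2$. By \eqref{pole}, the leading coefficients of these products are positive multiples of $(-R_0)^m$, so they cannot cancel. Hence $\ord F_{2m}=n_1-\nu-m(2+\nu)$. Since $F_{2m}$ is entire, $n_1\geqslant3m+1$.

On the other hand, $D_1$ is a non-zero combination of $p$ exponentials, so $n_1\leqslant p-1<2m$. This contradiction shows that $R$ has no poles.

\subsection{Results}

By Proposition \ref{entire} and the positivity of $R$ on $\R$, we have $R(t)=R(0)\e^{at}$ with $a$ real. Lemma \ref{growth} gives $a=2c=2d$. Since $p\leqslant2m$, Lemma \ref{count}(2) gives $c=0$. This proves Theorem \ref{thm sym}.\qed

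\section{Almost All Initial Values}

Here we prove parts (1) and (2) of Theorem \ref{thm ae}. Part (3) is proved in Example 2.

\begin{lem}\label{simple}
For almost every $r(0)\in\R^n$, all complex zeros of $D_1$ are simple.
\end{lem}

\begin{proof}
If $A+A^\T$ is scalar, then $D_1$ is an exponential and has no zeros. Otherwise the quadratic forms $\langle x,x\rangle$ and $\langle Ax,x\rangle$ are not proportional. The first is irreducible over $\R$, so they are coprime over $\R$, and hence over $\C$. Their common zero set $Z\subseteq\C^n$ thus has dimension at most $n-2$.

If $t$ is a multiple zero of $D_1$, then $v(t)\in Z$. So $v(0)=Ar(0)$ lies in the image of $\C\times Z$ under the holomorphic map $(t,x)\mapsto\e^{-tA}x$. Stratifying by rank, we can cover this image by countably many complex submanifolds of dimension at most $n-1$. Each lies locally in the zero set of a non-zero holomorphic function, and therefore meets $\R^n$ in a null set.
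\end{proof}

Choose the null set $N$ so that for $r(0)\notin N$ the trajectory is admissible, $p\geqslant2$, and $D_1$ has only simple zeros. Let $\tilde r(t)$ share the first $m$ curvatures with such a trajectory. We use the notation of Section \ref{sec relation}, and put $g_k=\mu_k-\mu_{k+1}$ and $w=\mu_1-\mu_p$.

\begin{lem}\label{values}
The function $R$ is entire of exponential type. If $1\leqslant k<\ell$ and $t_0$ is a simple zero of $D_k$, then $R(t_0)\in\{0,1\}$.
\end{lem}

\begin{proof}
By \eqref{jacobi}, $D_1$ and $D_2$ have no common zero. Since $R=\tilde D_1/D_1$ and $R^3=\tilde D_2/D_2$, the function $R$ has no poles, and Proposition \ref{entire}(1) applies.

By \eqref{ratio}, $\tilde D_k(t_0)=0$. Applying \eqref{jacobi} to both trajectories and using \eqref{ratio} again, we get $R^{k^2+k+1}\dot D_k^2=R^{k^2+k}\dot D_k^2$ at $t_0$. As $\dot D_k(t_0)\neq0$, the claim follows.
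\end{proof}

\subsection{Curvature and Torsion}

Let $m=2$. By Lemma \ref{count}(1) we may assume $p,q\geqslant3$. Since the $\tilde\mu_k$ are non-increasing, \eqref{shift} gives
\begin{align}\label{gaps}
c\leqslant\min\{g_1,g_2\},\qquad-d\leqslant\min\{g_{p-2},g_{p-1}\}.
\end{align}
Let $\gamma$ be the sum of these two minima. By Lemma \ref{growth}, both $\Theta(R)$ and $\Theta(R-1)$ are at most $2\gamma$. Moreover, the upper limits that define $\Theta(D_k)$ are limits, and $\Theta(D_1)=2w$.

Suppose that $R$ vanishes to order $\nu\geqslant1$ at a zero of $D_1$. There $\ord h_1^2=-2$ and $h_2^2$ is holomorphic. So Theorem \ref{zeros} applies, with $\delta_1=\nu+1$ and $\delta_2=2\nu+1$. Neither number can be $3$, hence $\nu\geqslant3$. Together with Lemma \ref{values}, this shows that
\begin{align}\label{alt}
\text{at each zero of $D_1$, either $R=1$ or $\ord R\geqslant3$.}
\end{align}

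\emph{Case 1: $w=0$.} By \eqref{gaps}, $c\leqslant0\leqslant d$. Also $c-d=\tilde\mu_1-\tilde\mu_q\geqslant0$. Hence $c=0$.

\emph{Case 2: $w>0$ and $p\geqslant4$.} We have
\begin{align*}
\gamma\leqslant\tfrac13(2g_1+g_2)+\tfrac13(g_{p-2}+2g_{p-1})\leqslant\tfrac23w.
\end{align*}
By \eqref{alt}, the function $f=R(R-1)^3/D_1^3$ is entire, and $\Theta(f)\leqslant8\gamma-6w<0$. Proposition \ref{entire} gives $f\equiv0$. Thus $R\equiv1$ and $c=0$.

\emph{Case 3: $w>0$ and $p=3$.} Now $\gamma\leqslant w$ and $\Theta(D_2)=2w$. At a zero of $D_2$ we have $D_1D_3\neq0$, so this zero is simple by \eqref{jacobi}. There $h_1^2$ is holomorphic and $\ord h_2^2=-2$. If $R$ vanishes there, Theorem \ref{zeros} applies with $\delta_1=\ord R$ and gives $\ord R\geqslant2$. Otherwise $R=1$ there by Lemma \ref{values}.

With \eqref{alt}, it follows that $f=R(R-1)^2/(D_1D_2)^2$ is entire, and $\Theta(f)\leqslant6\gamma-8w<0$. Again $R\equiv1$ and $c=0$. This proves Theorem \ref{thm ae}(1).\qed

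\subsection{Curvature Alone}

Let $m=1$ and $p,q\leqslant3$. The function $h_1^2=D_2/D_1^2$ has at most double poles, so $R$ has no zeros by Theorem \ref{zeros}. Therefore $R(t)=R(0)\e^{2ct}$ and $c=d$. By Lemma \ref{values}, $R=1$ at every zero of $D_1$.

Suppose that $c\neq0$. Reversing time in both systems if necessary, we may assume $c>0$. The function
\begin{align*}
f(t)=\e^{2\mu_pt}\,\frac{R(t)-1}{D_1(t)}
\end{align*}
is entire of exponential type, and it is bounded for $t\leqslant0$ by Lemma \ref{growth}.

By \eqref{shift}, $0<c\leqslant g_1\leqslant w$. So $\mu_1$ is a simple real eigenvalue of $A|_L$, and $\e^{-2\mu_1t}D_1(t)$ tends exponentially fast to a positive constant as $t\to+\infty$. Since $c\leqslant w$, the function $f(t)$ tends exponentially fast to a finite limit $f_\infty$. Hence $\Theta(f-f_\infty)<0$, and $f$ is constant. But $R-1$ changes sign on $\R$, a contradiction. This proves Theorem \ref{thm ae}(2).\qed

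\section{Examples}

\subsection*{Example 1 (Theorems \ref{thm lower} and \ref{thm sym})}

For $m=2$, the stable system of Section \ref{sec lower} is three-dimensional:
\begin{align*}
A_0=\diag\left(-\tfrac92,-\tfrac52,-\tfrac12\right),\qquad v(t)=\big(\e^{-9t/2},\ \sqrt2\,\e^{-5t/2},\ \e^{-t/2}\big)^\T.
\end{align*}
Its curvature and absolute torsion are
\begin{align}\label{ex1}
\kappa_1(t)=\kappa_2(t)=\frac{\e^{5t/2}}{\sqrt2\,\cosh^22t}.
\end{align}
Both tend to zero, so the criteria of \cite{W1} give no conclusion.

In Lemma \ref{positive} we may take $\varepsilon=1$. Indeed, with $S=\sinh^2t+\sinh^2s$,
\begin{align*}
K_1=4+6X+6X^2+4X^3+3(1+X)S+Y(4+26X+28X^2-S).
\end{align*}
Writing $\xi=\sinh t$ and $\zeta=\cosh t$, we obtain $\e^{-5(t+s)/2}K_1=\langle\tilde v(t),\tilde v(s)\rangle$ for
\begin{align*}
\tilde v(t)=\tfrac12\e^{-5t/2}\big(&4+3\xi^2,\ \sqrt{15}\,\xi^2,\ 3\xi+4\xi^3,\ \sqrt{15}\,\xi,\\
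&\zeta(4-\xi^2),\ 2\sqrt{26}\,\zeta\xi,\ \sqrt{111}\,\zeta\xi^2\big)^\T.
\end{align*}
The seven coordinates are linearly independent. So $\tilde v$ is the velocity of an admissible trajectory of an unstable system in $\R^7$, with eigenvalues $\frac12,-\frac12,\dots,-\frac{11}2$, and its first two curvatures are \eqref{ex1}. By Theorem \ref{thm sym}, an admissible trajectory in $\R^5$ with the curvatures \eqref{ex1} must belong to an asymptotically stable system.

\subsection*{Example 2 (Theorem \ref{thm ae}(3))}

Let
\begin{align*}
A_0=\diag\left(-\tfrac32,-\tfrac12\right),\qquad B_0=A_0\oplus\begin{pmatrix}1/2&\sqrt2\\-\sqrt2&1/2\end{pmatrix}.
\end{align*}
With $x=\e^t$, these systems have trajectories with velocities $v=x^{-3/2}(1,x)^\T$ and $\tilde v=\sqrt2\,x^{-3/2}y$, where
\begin{align*}
y=\big(1,\ \sqrt2\,x,\ x^2\cos\sqrt2t,\ -x^2\sin\sqrt2t\big)^\T.
\end{align*}
We have $\|y\|=1+x^2$ and $\|\dot y\|^2=2x^2+6x^4$. Since $h_1$ is the speed of the unit tangent vector,
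\begin{align*}
h_1^2=\frac{x^2}{(1+x^2)^2},\qquad\tilde h_1^2=\frac{\|\dot y\|^2-(\partial\|y\|)^2}{\|y\|^2}=\frac{2x^2}{1+x^2}.
\end{align*}
Dividing by the squared speeds gives $\kappa_1^2=\tilde\kappa_1^2=x^5/(1+x^2)^3$.

For $n\geqslant4$, let $A=A_0\oplus(-\frac12I_{n-2})$ and $B=B_0\oplus(-\frac12I_{n-4})$. Up to an isometry, every admissible trajectory of $A$ has velocity $(c_1\e^{-3t/2},c_2\e^{-t/2})^\T$ with $c_1,c_2>0$. This equals $Cv(t+t_1)$ for suitable $C>0$ and $t_1\in\R$. The trajectory of $B$ with velocity $C\tilde v(t+t_1)$, extended by zeros, is admissible by Remark \ref{rem adm} and has the same first curvature. Since $\alpha(A)=-\frac12$ and $\alpha(B)=\frac12$, Theorem \ref{thm ae}(3) follows.

This example also shows that for $m=1$ the condition $n\leqslant2m+1$ in Theorem \ref{thm sym} cannot be relaxed.

\section{Conclusion}

The single-trajectory criteria of \cite{W1} cannot be made necessary and sufficient in $\R^n$ with fewer than the first $\lceil n/2\rceil-1$ curvatures. To recognize the stability of a non-scalar symmetric system among all invertible systems, the first $\lceil n/2\rceil$ are enough. If a null set of initial values is discarded for each non-scalar invertible matrix, the exact number is one for $n=2,3$ and two for $n\geqslant4$.

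Three questions remain. First, we have not proved that $\lceil n/2\rceil$ curvatures suffice when neither matrix is symmetric. By Lemma \ref{count}(1), a counterexample would need two trajectories of different ranks. Second, the stable matrix in Theorem \ref{thm lower} has repeated eigenvalues, and we do not know whether the same lower bound holds when both trajectories are required to span $\R^n$. Third, for symmetric systems a gap of one curvature is left in general between Theorems \ref{thm lower} and \ref{thm sym}.

\appendix

\section{Proof of Theorem \ref{zeros}}\label{app}

All orders are taken at $t_0$. We have $\delta_1=\ord R+\ord D_1\geqslant1$. By \eqref{frenet},
\begin{align*}
\eta_k:=\delta_{k+1}-\delta_k=\ord\tilde h_k^2+2=\ord R+\ord h_k^2+2\geqslant1\qquad(1\leqslant k\leqslant m).
\end{align*}
Thus the $\delta_k$ are distinct positive integers.

Continue $\tilde\sigma$ and the $\tilde h_k$ analytically to a slit neighborhood of $t_0$, and put $s=t-t_0=z^2$. Call a convergent power series in $s$ with non-zero constant term a \emph{unit}. Then $\tilde\sigma$ is $z^{\delta_1}$ times a unit, and $2z\tilde h_k$ is $z^{\eta_k-1}$ times a unit. Therefore the problem
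\begin{align*}
\frac{\mathrm d\Phi}{\mathrm dz}=\Phi\cdot2z\Omega,\qquad\Phi(0)=I
\end{align*}
has holomorphic coefficients and a holomorphic solution near $z=0$. Since $\Omega$ is skew-symmetric, $\Phi\Phi^\T=I$.

Expand $\Phi$ in its Picard series of iterated integrals. The entry $\Phi_{k1}$ is a sum over walks from $k$ to $1$ in $\{1,\dots,m+1\}$ with steps $\pm1$. A walk that crosses the edge $\{i,i+1\}$ exactly $N_i$ times contributes $z^{\sum N_i\eta_i}$ times a unit. The number $N_i$ is odd for $i<k$ and even for $i\geqslant k$. Hence the unique shortest walk has exponent $\delta_k-\delta_1$, and every other walk has a larger exponent of the same parity.

It follows that the coordinates of $y=\tilde\sigma\Phi e_1$ have the form
\begin{align*}
y_k=s^{\delta_k/2}f_k(s),\qquad f_k\text{ a unit}.
\end{align*}
Since $\partial\Phi=\Phi\Omega$, we have $y^{(j)}=\Phi(\partial+\Omega)^j(\tilde\sigma e_1)$. So \eqref{F} becomes
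\begin{align*}
F_j=\sum_{k=1}^{m+1}y_k\,y_k^{(j)}\qquad(0\leqslant j\leqslant2m+1).
\end{align*}
If $\delta_k$ is even, then $y_k$ is holomorphic in $s$ and vanishes at $s=0$, and the same is true of $y_ky_k^{(j)}$. If $\delta_k$ is odd, then $y_ky_k^{(j)}$ is meromorphic in $s$ of order exactly $\delta_k-j$, because no derivative of $s^{\delta_k/2}$ vanishes identically.

The $\delta_k$ are distinct. So if the smallest odd one were less than $2m+1$, its term would give $F_{2m+1}$ a pole. As $F_{2m+1}$ is entire, every odd $\delta_k$ is at least $2m+1$.

Consequently, every term of $F_j$ vanishes at $t_0$ for $j\leqslant2m$, that is,
\begin{align*}
\langle\tilde v(t_0),\tilde v^{(j)}(t_0)\rangle=0\qquad(0\leqslant j\leqslant2m).
\end{align*}
The vectors $\tilde v(t_0),\dots,\tilde v^{(q-1)}(t_0)$ form a basis of $\tilde L_\C$. The bilinear form is non-degenerate on this space, because $\tilde L$ is a real subspace. Hence $\tilde v(t_0)$ cannot be orthogonal to all of these vectors, and $q-1\geqslant2m+1$.\qed

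\end{document}
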